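# A Note on the Breakdown Dimension of the Plug-in Threshold in Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note determines how large the dimension $p$ can be, relative to the sample size $n$, before the self-normalized threshold of Liao (2016) fails for errors with tail index $\nu>4$. Computed from the true errors, the threshold is valid whenever $\log p=o(n)$. Computed from estimated residuals, it breaks down at
$$p_*=(n^3\log n)^{(\nu-1)/4}.$$
For independent errors with a regular density, the number of falsely retained covariances vanishes below $p_*$, diverges above it, and has an explicit Poisson limit when $p$ is proportional to $p_*$. We also give a correction with no new tuning parameter. The larger of the plug-in threshold and the correlation threshold of Fan et al. (2013) is valid for $\log p=o(n/\log^2n)$, although each of the two fails at a polynomial dimension.

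## 1 Introduction

Suppose we observe
$$y_{ji}=\lambda_j'f_i+u_{ji},\qquad i\le n,\ j\le p,$$
with a fixed and known number $K$ of latent factors. We wish to estimate the covariance matrix $\Sigma_u=(\sigma_{jl})$ of $u_i=(u_{1i},\dots,u_{pi})'$. Let $\widehat u_{ji}$ be the principal components (PC) residuals, and let $\widehat s_{jl}=\frac1n\sum_i\widehat u_{ji}\widehat u_{li}$. The estimator $\widehat\Sigma_u$ of Fan et al. (2013) keeps the diagonal of $(\widehat s_{jl})$ and soft-thresholds the other entries. Following Cai and Liu (2011) and Belloni et al. (2012), Liao (2016) proposed the threshold
$$\mu_{jl}=\frac{c_0z}{\sqrt n}\sqrt{\frac1n\sum_{i=1}^n\widehat u_{ji}^2\widehat u_{li}^2},\qquad z=\Phi^{-1}\Big(1-\frac{\alpha}{2p^2}\Big),\tag{1.1}$$
where $c_0>1$ and $\alpha\in(0,1)$ are fixed. Its purpose is to ensure that
$$|\widehat s_{jl}-\sigma_{jl}|\le\mu_{jl}\quad\text{for all } j,l\le p.\tag{1.2}$$

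Self-normalized sums have Gaussian moderate deviations without exponential moments (Shao, 1997; Jing et al., 2003). Accordingly, for the true errors Liao (2016) needs only six moments and $\log p=o(n^{1/3})$. Sub-Gaussian errors are assumed only in passing from the errors to the residuals. Is that assumption a convenience, or does estimating the residuals destroy the robustness of (1.1)?

We show that it does destroy it, and we find exactly where. For independent errors such as the Student $t_\nu$,
$$P\{(1.2)\text{ holds}\}\to e^{-\kappa\tau^2}\quad\text{when}\quad p/p_*\to\tau\in[0,\infty],$$
with an explicit $\kappa>0$. The location $p_*$ depends on neither $c_0$ nor $\alpha$.

The cause is a cancellation inside the normalizer. Let series $j$ have an outlier at observation $i$, and series $l$ an outlier at a different observation $k$. Put $D=u_{ji}u_{lk}h_{ik}$, where $(h_{ik})$ is the projection matrix onto the factors. Then, approximately,
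$$\underbrace{\widehat u_{ji}\widehat u_{li}=u_{ji}u_{li}-D,\qquad \widehat u_{jk}\widehat u_{lk}=u_{jk}u_{lk}-D}_{\text{two products each lose }D},\qquad \underbrace{n\widehat s_{jl}=\sum_{m}u_{jm}u_{lm}-D}_{\text{the sum loses }D\text{ once}}.$$
If both true products happen to be close to $D$, they disappear from the normalizer while $D$ remains in the numerator. This requires four entries to cooperate, so its probability is only polynomially small.

The remedy is to use
$$\widetilde\mu_{jl}=\frac{c_0z}{\sqrt n}\sqrt{\max\Big\{\frac1n\sum_{i=1}^n\widehat u_{ji}^2\widehat u_{li}^2,\ \widehat s_{jj}\widehat s_{ll}\Big\}}.\tag{1.3}$$
With this threshold, (1.2) holds for cross-sectionally dependent errors with slightly more than four moments, in nearly exponential dimension.

The closest finite-moment result we know is that of Cai and Liu (2011). For demeaned data and $p\le n^\gamma$, they require $4\gamma+4+\epsilon$ moments, which means $\gamma<\nu/4-1$. We extend the valid range to $\gamma<3\nu/4-1$ without any density condition, and to $p=o(p_*)$ for independent errors with a regular density. Limit theorems for self-normalized sums of directly observed variables, such as those of Su and Zhao (2026), do not involve the cancellation above. Avella-Medina et al. (2018) and Fan et al. (2018) treat heavy tails by replacing the sample covariance with robust estimators, so they do not address the validity of (1.1). Our mechanism resembles the downward bias of heteroskedasticity-robust standard errors at leverage points (Chesher and Jewitt, 1987).

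Write the model as $Y=\Lambda F'+U$, with $Y$ of size $p\times n$. Let $U_j,\widehat U_j\in\mathbb R^n$ be the $j$th rows of the errors and of the residuals. Put
$$H=(h_{ik})=F(F'F)^{-1}F',\qquad N_j=\|U_j\|/\sqrt n,\qquad \phi=\sqrt{\log n}.$$
We use $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_4$ and $\|\cdot\|_{\max}$ for entrywise norms, $\circ$ for the entrywise product, and $e_i$ for the $i$th unit vector. Thus (1.2) says that $|T_{jl}|\le c_0z$ for all $j,l$, where
$$T_{jl}=(\widehat U_j'\widehat U_l-n\sigma_{jl})/\|\widehat U_j\circ\widehat U_l\|.$$
Note that $z^2\sim4\log p$. All $O_P$ and $o_P$ terms are uniform in $j,l$, and "w.p.a.1" means with probability approaching one. The positive constants $c,C$ may change between occurrences.

## 2 Expansions under Finite Moments

The following two assumptions are maintained throughout.

**Assumption 2.1.**
(i) $\{f_i,u_i\}_{i\le n}$ are i.i.d. and $E(u_i|f_i)=0$.
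(ii) $f_i$ has a fixed sub-Gaussian law, and $\Sigma_f=Ef_if_i'$ is nonsingular.
(iii) $\max_j\|\lambda_j\|\le C$, and the eigenvalues of $\Lambda'\Lambda/p$ lie in $[c,C]$.
(iv) $n\to\infty$, $n=o(p^2\log p)$ and $\log p=o(n/\log^2n)$.

**Assumption 2.2.** For a fixed $\nu>4$:
(i) $\max_jP(|u_{ji}|>x)\le Cx^{-\nu}$ for all $x>0$, and $\min_{j,l}Eu_{ji}^2u_{li}^2\ge c$.
(ii) $\max_l\sum_j|\sigma_{jl}|\le C$.
(iii) $\mathrm{var}(\|u_i\|^2)\le Cp$ and $E\|p^{-1/2}\Lambda'u_i\|^4\le C$.

Assumption 2.2 with $\nu=6$ follows from condition (3.1) and Assumption 3.2 of Liao (2016).

We have $\|F\|_{\max}=O_P(\phi)$ and $\|H\|_{\max}=O_P(\phi^2/n)$. Hölder's inequality and Assumption 2.2(i) give $\sigma_{jj}\ge c$. Hoeffding's inequality, applied to $u_{ji}^2$ truncated at a large constant, then gives $\min_jN_j\ge c$ w.p.a.1.

### 2.1 Empirical process

We first treat the true errors, allowing any two observations to be deleted. The truncation argument is that of Shao (1997), and it needs only $\log p=o(n)$.

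**Proposition 2.1.** *Fix $\epsilon>0$. W.p.a.1, for all $j,l$ and all $O\subset\{1,\dots,n\}$ with $|O|\le2$,*
$$V^2:=\sum_{i\notin O}u_{ji}^2u_{li}^2\ge(1-\epsilon)nEu_{ji}^2u_{li}^2,\qquad \Big|\sum_{i\notin O}u_{ji}u_{li}-n\sigma_{jl}\Big|\le(1+\epsilon)zV.$$

*Proof.* Let $\xi_i=u_{ji}u_{li}$ and $\theta^2=E\xi_i^2\in[c,C]$. For some $d>0$, $E|\xi_i|^{2+d}\le C$. Fix a small $\eta>0$, and choose a constant $B$ with $E\min(\xi_i^2,B)\ge(1-\eta)\theta^2$. By Hoeffding's inequality, $V^2\ge(1-2\eta)n\theta^2$ for every $O$, except with probability $e^{-cn}$.

Let $b=\eta\sqrt n/z\to\infty$ and $\bar\xi_i=\xi_i1\{|\xi_i|\le b\}$. Bernstein's inequality gives
$$\Big|\sum_{i\le n}(\bar\xi_i-E\bar\xi_i)\Big|\le(1+C\eta)z\theta\sqrt n,$$
except with probability $2e^{-(1+\eta)z^2/2}$. Deleting two terms changes $\sum_i\bar\xi_i$ by at most $2b$. Also $n|E\xi_i-E\bar\xi_i|\le Cnb^{-1-d}=o(z\sqrt n)$.

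The number of $i$ with $|\xi_i|>b$ is binomial with mean at most $Cnb^{-2-d}=o(z^2)$. By Chernoff's bound it is at most $\eta^2z^2$, except with probability $e^{-z^2}$. In that case the Cauchy–Schwarz inequality gives $|\sum_{i\notin O}(\xi_i-\bar\xi_i)|\le\eta zV$.

Each exceptional probability is $o(p^{-2})$. A union bound and a small enough $\eta$ complete the proof. ∎

### 2.2 Estimating residuals

Under heavy tails some of the $N_j$ are very large. Our first bound measures the effect of estimation relative to them.

**Proposition 2.2.**
$$\widehat U_j'\widehat U_l-U_j'U_l=o_P(z\sqrt n)N_jN_l,\qquad \|\widehat U_j\circ\widehat U_l-U_j\circ U_l\|=o_P(\sqrt n)N_jN_l.$$
*In particular, $\widehat s_{jj}=(1+o_P(1))N_j^2$.*

*Proof. Step 1: the factor space.* Each entry of $U'U-\mathrm{tr}(\Sigma_u)I_n$ has second moment at most $Cp$. With $\rho=n^{-1/2}+p^{-1/4}$, it follows that
$$\|U\|=O_P(\rho\sqrt{np}),\qquad \max_i\|u_i\|^2=O_P(p+\sqrt{np}).$$
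Taking second moments also gives $\|UF\|=O_P(\sqrt{np})$.

Let $\Xi$ and $\Omega$ contain the first $K$ left and right singular vectors of $Y$. The corresponding singular values exceed $c\sqrt{np}$ w.p.a.1. Let $Q$ project onto the orthogonal complement of the columns of $\Lambda$. Since $QY=QU$,
$$\|Q\Xi\|=O_P(\|U\Omega\|/\sqrt{np})=o_P(1).$$
Hence $\|(\Lambda'\Xi)^{-1}\|=O_P(p^{-1/2})$. The matrix $W=\Xi(\Lambda'\Xi)^{-1}$ satisfies $\Lambda'W=I$, so $W=W_0+QW$ with $W_0=\Lambda(\Lambda'\Lambda)^{-1}$. Put
$$\Theta_0=U'W_0,\qquad\Theta_1=U'QW,\qquad\Theta=\Theta_0+\Theta_1,\qquad G=Y'W=F+\Theta.$$
The matrices $G$ and $\Omega$ have the same column space. If $H_G$ is the projection onto it, then
$$\widehat U_j=(I-H_G)(U_j-\Theta\lambda_j).\tag{2.1}$$

As $\|\Theta\|\le\|U\|\|W\|=o_P(\sqrt n)$, the singular values of $G$ are of order $\sqrt n$. Therefore $\|U\Omega\|=O_P(\|UG\|/\sqrt n)=O_P(\sqrt p)(1+\rho\|\Theta\|)$, and
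$$\|QW\|=O_P((np)^{-1/2})(1+\rho\|\Theta\|).$$
This gives $\|\Theta_1\|=O_P(\rho+\rho^2\|\Theta\|)$. Assumption 2.2(iii) gives $\|\Theta_0\|^2=O_P(n/p)$ and $\|\Theta_0\|_4^4=O_P(n/p^2)$. Consequently
$$\|\Theta\|=O_P(\rho+\sqrt{n/p}),\qquad\|\Theta_1\|=O_P(\rho+\sqrt n/p)=o_P(z).\tag{2.2}$$
Moreover,
$$\|\Theta_1\|_{\max}\le\max_i\|u_i\|\,\|QW\|=O_P\big((n^{-1/2}+(np)^{-1/4})(1+\sqrt{n/p})\big)=o_P(1).$$
Since $n/p^2=O(\log n)$, we also have $\|G\|_{\max}=O_P(\phi)$.

*Step 2: inner products.* For i.i.d. centered $\xi_i$ with finite variance, Lemma 6.4 of Jing et al. (2003) states that
$$P\Big\{\Big|\sum_i\xi_i\Big|>x\Big(4\sqrt{nE\xi_1^2}+\big(\textstyle\sum_i\xi_i^2\big)^{1/2}\Big)\Big\}\le8e^{-x^2/2}.\tag{2.3}$$
Applying this to the coordinates of $f_iu_{ji}$ gives $\|F'U_j\|=O_P(z\phi\sqrt n)N_j$.

The mean of $\Theta_0'U_j$ is $O(n/p)$, by Assumption 2.2(ii) and $\|W_0\|_{\max}\le C/p$. Its coordinates have variance $O(n/p)$. Summing the variances over $j$ gives $\max_j\|\Theta_0'U_j\|=O_P(n/p+\sqrt n)$. Together with (2.2),
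$$\|\Theta'U_j\|=o_P(z\sqrt n)N_j,\qquad\|\Theta\|^2=o_P(z\sqrt n).$$
Hence $w_j=H_G(U_j-\Theta\lambda_j)$ satisfies $\|w_j\|=O_P(z\phi+\|\Theta\|)N_j$. Since $z\phi^2=o(\sqrt n)$, the first claim follows from
$$\widehat U_j'\widehat U_l=(U_j-\Theta\lambda_j)'(U_l-\Theta\lambda_l)-w_j'w_l.$$

*Step 3: entrywise products.* We have $\|w_j\|_{\max}=O_P(\phi/\sqrt n)\|w_j\|=o_P(1)N_j$. So $\bar U_j=U_j-\Theta_0\lambda_j$ satisfies $\|\widehat U_j-\bar U_j\|_{\max}=o_P(1)N_j$. Both $\widehat U_j$ and $\bar U_j$ have norm $O_P(\sqrt n)N_j$, whence
$$\|\widehat U_j\circ\widehat U_l-\bar U_j\circ\bar U_l\|=o_P(\sqrt n)N_jN_l.$$
Finally, $\|U\|_4=O_P((np)^{1/4})$, and Hölder's inequality gives
$$\|\bar U_j\circ\bar U_l-U_j\circ U_l\|\le C\|\Theta_0\|_4(\|U\|_4+\|\Theta_0\|_4)=O_P(\sqrt n\,p^{-1/4}).\qquad∎$$

We next isolate the leading term. Let $i_j$ be the position of the largest entry of $U_j$ in absolute value. Write $U_j=X_je_{i_j}+U_j^\circ$, where $X_j=u_{ji_j}$. Call row $j$ *regular* if
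$$|X_j|\le n^{11/12},\qquad\|U_j^\circ\|+\|F'U_j^\circ\|\le n^{13/24}.$$
Let $D_{jl}=X_jX_lh_{i_ji_l}$.

**Proposition 2.3.** *(i) Uniformly over regular rows $j,l$,*
$$\widehat U_j'\widehat U_l=U_j'U_l-D_{jl}+o_P(z\sqrt n),$$
$$\big\|\widehat U_j\circ\widehat U_l-U_j\circ U_l+D_{jl}(e_{i_j}+e_{i_l})\big\|=o_P(\sqrt n).$$
*(ii) If $p=O(p_*)$, then all rows are regular w.p.a.1.*

*Proof.* (i) Since $\sum_j\mathrm{var}(N_j^2)\le Cp/n$, we have $\max_jN_j=O_P(1+(p/n)^{1/4})$. If $p=O(n)$, then $D_{jl}=O_P(\phi^2)$ and Proposition 2.2 suffices. Passing to subsequences, we may therefore assume $p/n\to\infty$.

Let $\bar N$ be the maximum of $1$ and the $N_j$ of the regular rows. Then $\bar N=O_P(\min\{(p/n)^{1/4},n^{5/12}\})$, so (2.2) gives $\|\Theta\|\bar N=o_P(1)$. Define
$$\delta_j=(G'G)^{-1}G'(U_j-\Theta\lambda_j),\qquad\delta_j^0=(F'F)^{-1}F'U_j.$$
The matrices $(G'G)^{-1}G'$ and $(F'F)^{-1}F'$ differ by $O_P(\|\Theta\|/n)$. Thus $\|\delta_j-\delta_j^0\|=O_P(\|\Theta\|\bar N/\sqrt n)$ and $\|\delta_j\|=o_P(1)$. By (2.1),
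$$\Delta_j:=\widehat U_j-(I-H)U_j=F(\delta_j^0-\delta_j)-\Theta(\lambda_j+\delta_j).$$
It follows that $\|\Delta_j\|=o_P(1)$, $\|\Delta_j\|_{\max}=O_P(\|\Theta\|)$ and $\|(I-H)\Delta_j\|=O_P(\|\Theta\|)$. Replacing $\widehat U_j,\widehat U_l$ by $(I-H)U_j,(I-H)U_l$ therefore changes both products by $O_P(\|\Theta\|\bar N\sqrt n)=o_P(\sqrt n)$.

For regular rows,
$$\|HU_j^\circ\|_{\max}=O_P(\phi n^{-11/24}),\qquad\|HU_j^\circ\|=O_P(n^{1/24}),\qquad\|HU_j\|_{\max}=O_P(\phi^2n^{-1/12}).$$
Substituting $U_j=X_je_{i_j}+U_j^\circ$ yields
$$|U_j'HU_l-D_{jl}|+\|U_j\circ HU_l-D_{jl}e_{i_j}\|=O_P(\phi^2n^{11/24}),\qquad \|HU_j\circ HU_l\|=O_P(\phi^4n^{1/3}).$$
These terms are $o_P(\sqrt n)$, which proves (i).

(ii) We have $np\,n^{-11\nu/12}\to0$ and $n^2p\,n^{-17\nu/16}\to0$. For a large fixed $k_0$, also $p\,n^{(1-\nu/4)k_0}\to0$. So w.p.a.1 no entry exceeds $n^{11/12}$ in absolute value, no row has two entries exceeding $n^{17/32}$, and no row has $k_0$ entries exceeding $n^{1/4}$.

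Let $U_j^-$ be $U_j$ with the entries exceeding $n^{1/4}$ set to zero. Bernstein's inequality gives $\|U_j^-\|^2=O_P(n)$. Hölder's inequality and $Ef_iu_{ji}=0$ give
$$\|E(F'U_j^-)\|\le CnP(|u_{ji}|>n^{1/4})^{1/2}\le C\sqrt n.$$
Then (2.3) gives $\|F'U_j^-\|=O_P(z\phi\sqrt n)$. The vectors $U_j^\circ$ and $U_j^-$ differ in at most $k_0$ entries, each by at most $n^{17/32}$. Since $17/32<13/24$, the claim follows. ∎

**Corollary 2.1.** *If $p\le n^{3\nu/4-1-\epsilon}$ for some $\epsilon>0$, then (1.2) holds w.p.a.1.*

*Proof.* Here $D_{jl}=O_P((np)^{2/\nu}\phi^2/n)=o_P(\sqrt n)$. Apply Propositions 2.1 and 2.3. ∎

## 3 The Critical Dimension

To locate the breakdown exactly, we consider the following errors. They include the standardized $t_\nu$ and satisfy Assumption 2.2.

**Assumption 3.1.** The $u_{ji}$ are i.i.d. over both indices and independent of the factors. Their law is fixed, with mean zero and variance one. It has a bounded density $g$ that is continuous and positive at zero, and $x^\nu P(|u_{ji}|>x)\to A\in(0,\infty)$ as $x\to\infty$.

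Now $\Sigma_u=I_p$. Let $R$ be the number of pairs $j<l$ at which $\widehat\Sigma_u$ is nonzero, and put
$$M_f=E|f_1'\Sigma_f^{-1}f_2|^{\nu+1},\qquad\kappa=\frac{\pi\nu A^2g(0)^2M_f}{2(\nu^2-1)\{3(\nu-1)c_0^2\}^{(\nu+1)/2}}.$$

**Proposition 3.1.** *Suppose Assumption 3.1 holds, $\log p=o(n^{1/3})$ and $p/p_*\to\tau\in[0,\infty]$.*

*(i) If $\tau<\infty$, then $R$ converges in distribution to a Poisson variable with mean $\kappa\tau^2$, and the probability of (1.2) tends to $e^{-\kappa\tau^2}$.*

*(ii) If $\tau=\infty$, then $R\to\infty$ in probability. If moreover $p\ge n^{(3\nu-1)/2+\epsilon}$ for some $\epsilon>0$, then $p^{-1}\|\widehat\Sigma_u-\Sigma_u\|_F^2\to\infty$ in probability.*

The proof also covers least squares residuals on observed factors, by setting $\Theta=0$. Taking $f_i=1$ shows that subtracting sample means is enough to cause the breakdown.

### 3.1 Probability of a cancellation

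In this subsection we condition on $f_1,f_2,\dots$. Almost surely $F'F/n\to\Sigma_f$ and $\|F\|_{\max}=O(\phi)$. By the strong law for U-statistics, also
$$\frac1{n^2}\sum_{i\ne k}|nh_{ik}|^{\nu+1}\to M_f,\qquad\frac1{n^2}\sum_{i\ne k}|nh_{ik}|^{\nu+1}\big|\log|nh_{ik}|\big|=O(1).\tag{3.1}$$
Fix such a sequence. The letter $L$ denotes a fixed power of $\log n$ that may change between occurrences.

Let $t\to\infty$ with $t\le n^{1/6}$. Define $r$, and choose a cutoff $x_n$, by
$$r^2=\frac{n^{3(\nu-1)/2}\,t^{\nu+1}}{\log(t\sqrt n)},\qquad x_n\asymp(nr)^{1/\nu}e^{\pm\sqrt{\log n}},$$
where either sign is allowed. Then
$$x_n^2=tn^{3/2}(t\sqrt n)^{1/\nu}n^{o(1)}.\tag{3.2}$$
Since $\nu>4$, for large $n$ we have $x_n\le n^{11/12}$ and $tn^{3/2}/(Lx_n)\ge n^{2/3}$.

For $j\ne l$ and $i\ne k$, write
$$D=u_{ji}u_{lk}h_{ik},\qquad a=u_{ji}u_{li}-D,\qquad b=u_{jk}u_{lk}-D,$$
$$S=\sum_{m\ne i,k}u_{jm}u_{lm},\qquad V^2=\sum_{m\ne i,k}u_{jm}^2u_{lm}^2.$$
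If rows $j,l$ are regular with $i_j=i$ and $i_l=k$, Proposition 2.3 says that
$$T_{jl}=\frac{S+a+b+D+o_P(z\sqrt n)}{\sqrt{V^2+a^2+b^2}+o_P(\sqrt n)}.\tag{3.3}$$
This motivates the events
$$B_{jl}^{ik}=\big\{|u_{ji}|\le x_n,\ |u_{lk}|\le x_n,\ D^2>t^2(n+a^2+b^2)\big\},\qquad B_{jl}=\bigcup_{i\ne k}B_{jl}^{ik}.$$
Note that $B_{jl}=B_{lj}$. On $B_{jl}^{ik}$ we have $|u_{ji}u_{lk}|\ge tn^{3/2}/L$ and $|a|,|b|\le|D|/t$. Hence
$$|u_{ji}|,|u_{lk}|\ge n^{2/3},\qquad|u_{li}|,|u_{jk}|\le Lx_n/n=o(1).\tag{3.4}$$

Call the pair $(j,l)$ *typical* if, for some $i\neq k$, the event $B_{jl}^{ik}$ occurs, both rows are regular, $|S|\le\sqrt{zn}$ and $|V^2-n|\le n^{3/4}$. By (3.4), this forces $(i,k)=(i_j,i_l)$. By (3.3), uniformly over typical pairs,
$$|T_{jl}|=(1+o_P(1))\frac{|D|}{\sqrt{n+a^2+b^2}}+o_P(z).\tag{3.5}$$

**Proposition 3.2.** *Under Assumption 3.1:*

*(i) $r^2P(B_{12})\to\kappa_0:=2\pi\nu A^2g(0)^2M_f/(\nu^2-1)$.*

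*(ii) The probability that $B_{12}$ occurs and $(1,2)$ is not typical is $o(r^{-2})$.*

*(iii) With the minus sign in $x_n$, $P(B_{12}\cap B_{13})=o(r^{-3})$.*

*Proof.* Terms with $h_{ik}=0$ contribute nothing. Otherwise put $w=t\sqrt n/|h_{ik}|$, so that $w\ge n^{2/3}x_n$.

Condition on $X=u_{1i}$ and $Z=u_{2k}$, with $|X|,|Z|\le x_n$. The event $B_{12}^{ik}$ says that $(u_{2i},u_{1k})$ lies in an ellipse of area
$$\frac{\pi(D^2/t^2-n)_+}{|XZ|}=\frac{\pi n}{w}\,\psi\Big(\frac{|XZ|}{w}\Big),\qquad\psi(v)=(v-1/v)_+.$$
By (3.4), these ellipses shrink uniformly to the origin. Thus, uniformly in $i,k$,
$$P(B_{12}^{ik})=(1+o(1))\frac{\pi g(0)^2n}{w}\,E\big[\psi(|XZ|/w);\ |X|,|Z|\le x_n\big].\tag{3.6}$$

Let $\bar G(x)=P(|X|>x)$. For $s\ge n^{2/3}x_n$,
$$P(|XZ|>s,\ |X|,|Z|\le x_n)=E\big[\bar G(s/|X|)-\bar G(x_n);\ s/x_n<|X|\le x_n\big].$$
This is zero if $s\ge x_n^2$. Otherwise $\bar G(s/|X|)=(A+o(1))|X|^\nu s^{-\nu}$ uniformly, and the subtracted term contributes $O(s^{-\nu})$. Integration by parts gives
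$$E[|X|^\nu;\ s/x_n<|X|\le x_n]=(\nu A+o(1))\log(x_n^2/s)+O(1).$$
So, uniformly in $s\ge n^{2/3}x_n$,
$$P(|XZ|>s,\ |X|,|Z|\le x_n)=s^{-\nu}\{\nu A^2\log_+(x_n^2/s)+o(\log n)\}.$$
Set $s=vw$ and integrate against $\psi'(v)=1+v^{-2}$ over $v>1$. Since $\int_1^\infty(1+v^{-2})v^{-\nu}dv=2\nu/(\nu^2-1)$, the expectation in (3.6) equals
$$w^{-\nu}\Big\{\frac{2\nu^2A^2}{\nu^2-1}\log_+(x_n^2/w)+o(\log n)\Big\}.$$
By (3.2), $\log(x_n^2/w)=\nu^{-1}\log(t\sqrt n)+\log|nh_{ik}|+o(\log n)$. Summing with the help of (3.1), we obtain
$$\sum_{i\ne k}P(B_{12}^{ik})=(\kappa_0+o(1))r^{-2}.$$

Given $B_{12}^{ik}$, the entries at observations other than $i,k$ remain i.i.d. with their original law. By Chebyshev's inequality and (3.4), the other requirements for a typical pair hold with conditional probability $1-o(1)$, uniformly in $i,k$. The events so obtained are disjoint for different $(i,k)$. This proves (i) and (ii).

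For (iii), note that $B_{12}^{ik}$ requires $|u_{2k}|\ge tn^{3/2}/(Lx_n)$ and $|u_{2i}-u_{2k}h_{ik}|\le L|u_{2k}|/(nt)$. Since $g$ is bounded and $E[|Z|;|Z|>y]\le Cy^{1-\nu}$,
$$P(B_{12}^{ik}\mid U_1)\le\frac{L}{nt}\Big(\frac{x_n}{tn^{3/2}}\Big)^{\nu-1}.$$
This conditional probability is zero unless
$$|u_{1i}|\ge n^{2/3}\qquad\text{and}\qquad|u_{1k}-u_{1i}h_{ik}|\le Lx_n/(nt).$$
As $r$ is polynomially bounded in $n$, the first condition holds for a bounded number of $i$, except with probability $o(r^{-3})$. Given $u_{1i}$, the number of $k\neq i$ meeting the second is a sum of independent indicators with mean at most $Lx_n/t$. Since $x_n/t\ge\sqrt n$, Chernoff's bound shows that it is at most $2Lx_n/t$ for all $i$, except with probability $ne^{-c\sqrt n}$.

Outside these exceptional events,
$$P(B_{12}\mid U_1)\le\frac{Lx_n^\nu}{nr^2}=o(1/r).$$
Therefore $P(B_{12}\cap B_{13})=E[P(B_{12}\mid U_1)^2]\le o(1/r)P(B_{12})+o(r^{-3})=o(r^{-3})$. ∎

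### 3.2 Counting false discoveries

*Proof of Proposition 3.1.* (i) Here $z^2\asymp\log n$, and all rows are regular w.p.a.1. For fixed $s>0$, take $t=sz$, so that $r\asymp p_*$. Let $R^\pm(s)$ count the pairs $j<l$ for which $B_{jl}$ occurs with the cutoff $x_n^\pm=(np_*)^{1/\nu}e^{\pm\sqrt{\log n}}$.

When $\tau>0$ we have $z^2\sim3(\nu-1)\log n$. For every $\tau\ge0$, Proposition 3.2(i) then gives
$$E[R^\pm(s)\mid F]\to\kappa\tau^2(c_0/s)^{\nu+1}.$$
Since $R^-(s)\le R^+(s)$, the two counts agree w.p.a.1.

Given $F$, the event $B_{jl}$ is independent of the family of events that involve neither row $j$ nor row $l$. Theorem 1 of Arratia et al. (1989) therefore bounds the total variation distance between $R^-(s)$ and a Poisson variable with the same mean by
$$Cp^3\{P(B_{12}\mid F)^2+P(B_{12}\cap B_{13}\mid F)\}.$$
This tends to zero by Proposition 3.2. So $R^+(s)$ is asymptotically Poisson with mean $\kappa\tau^2(c_0/s)^{\nu+1}$.

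It remains to compare $R$ with these counts. If $i_j=i_l$, which includes the case $j=l$, then $|D_{jl}|\le\|H\|_{\max}\|U_j\circ U_l\|$. By Propositions 2.1 and 2.3, w.p.a.1 no such pair violates (1.2).

If $i_j\ne i_l$, apply Proposition 2.1 with $O=\{i_j,i_l\}$. It gives $|S|\le(1+\epsilon)zV$ and $V^2\ge(1-\epsilon)n$. Take $\epsilon$ small and use $|a+b|\le\sqrt{2(a^2+b^2)}$ in (3.3). W.p.a.1, every pair with $|T_{jl}|>c_0z$ then satisfies
$$|D|>s_0z\sqrt{n+a^2+b^2},\qquad s_0=(c_0-1)/2.$$
Also $\|U\|_{\max}\le x_n^+$ w.p.a.1. Thus every pair violating (1.2) is counted by $R^+(s_0)$.

By Proposition 3.2(ii), w.p.a.1 all the pairs counted by $R^+(s_0)$ are typical. For each small $\eta>0$, (3.5) now gives
$$R^+(c_0+\eta)\le R\le R^+(c_0-\eta)\qquad\text{w.p.a.1}.$$
Letting $\eta\downarrow0$ proves the Poisson limit. The diagonal causes no violation, so (1.2) and $\{R=0\}$ have the same limiting probability.

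(ii) Take $t=3c_0z$, which is at most $n^{1/6}$ for large $n$, and take the minus sign in $x_n$. We have $r^2\le Cp_*^2(\log p/\log n)^{(\nu+1)/2}$ and $\log p/\log n\le C+\log(p/p_*)$. Hence $p/r\to\infty$.

By Proposition 3.2, the number of pairs for which $B_{jl}$ occurs has conditional mean $(\kappa_0/2+o(1))(p/r)^2$ and conditional variance $O((p/r)^3)$. The expected number of these pairs that are not typical is $o((p/r)^2)$. By Chebyshev's and Markov's inequalities, there are at least $c(p/r)^2$ typical pairs w.p.a.1.

By (3.3) and (3.5), each of them has $|T_{jl}|\ge2c_0z$ and $\mu_{jl}\ge z/\sqrt n$. Its thresholded entry is thus at least $z/\sqrt n$ in absolute value. Hence $R\ge c(p/r)^2$, and
$$\frac1p\|\widehat\Sigma_u-\Sigma_u\|_F^2\ge\frac{cpz^2}{nr^2}\ge\frac{cp}{n^{(3\nu-1)/2}(\log p)^{(\nu-1)/2}}.$$
Both claims follow. ∎

## 4 A Corrected Threshold

Normalizing by $\sqrt{\widehat s_{jj}\widehat s_{ll}}$ alone does not solve the problem. Large sample correlations are known to be sensitive to moment conditions (Liu et al., 2008). For example, under Assumption 3.1 with $p\ge n^\nu$, w.p.a.1 there are at least two series with $|u_{j1}|\ge n^{2/3}$. By Proposition 2.2, the residual correlation of the first two such series tends to one in absolute value.

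The correlation threshold thus fails when outliers occur at the same observation, and (1.1) fails when they occur at different observations. Their maximum (1.3) handles both cases. The next result uses only Assumptions 2.1 and 2.2.

**Proposition 4.1.** *W.p.a.1, $|\widehat s_{jl}-\sigma_{jl}|\le\widetilde\mu_{jl}$ for all $j,l\le p$.*

*Proof.* Let $M_{jl}=\max\{\|\widehat U_j\circ\widehat U_l\|,\sqrt{n\widehat s_{jj}\widehat s_{ll}}\}$, so that $n\widetilde\mu_{jl}=c_0zM_{jl}$. Proposition 2.2 gives $\sqrt nN_jN_l\le(1+o_P(1))M_{jl}$. It follows that $\|U_j\circ U_l\|\le(1+o_P(1))M_{jl}$ and $|\widehat U_j'\widehat U_l-U_j'U_l|=o_P(z)M_{jl}$. By Proposition 2.1,
$$|\widehat U_j'\widehat U_l-n\sigma_{jl}|\le(1+\epsilon+o_P(1))zM_{jl}.$$
Choose $\epsilon<c_0-1$. ∎

For any given pair of independent series, the ratio of the two terms in (1.3) tends to one in probability. The correction therefore leaves the threshold of such a pair asymptotically unchanged.

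Let $\widetilde\Sigma_u=(\widetilde\sigma_{jl})$ be the estimator that uses (1.3). For $q\in[0,1)$, let $m_p=\max_j\sum_l|\sigma_{jl}|^q$, with $0^0=0$.

**Corollary 4.1.**
$$\frac1p\|\widetilde\Sigma_u-\Sigma_u\|_F^2=O_P\Big(m_p\Big(\frac{\log p}{n}\Big)^{1-q/2}\Big).$$

*Proof.* On the event of Proposition 4.1, $|\widetilde\sigma_{jj}-\sigma_{jj}|\le\widetilde\mu_{jj}$, and for $j\ne l$,
$$|\widetilde\sigma_{jl}-\sigma_{jl}|^2\le\min(|\sigma_{jl}|,2\widetilde\mu_{jl})^2\le|\sigma_{jl}|^q(2\widetilde\mu_{jl})^{2-q}.$$
By Proposition 2.2, w.p.a.1 $\widetilde\mu_{jl}\le Cz\zeta_{jl}/\sqrt n$ for all $j,l$, where $\zeta_{jl}^2=\|U_j\circ U_l\|^2/n+N_j^2N_l^2$. Since $E\zeta_{jl}^2\le C$ and $m_p\ge c$, summing over $j,l$ and applying Markov's inequality gives the result. ∎

This equals the minimax rate found by Cai and Zhou (2012) for directly observed sub-Gaussian data, in the range of $(n,p,m_p)$ they consider. By Proposition 3.1(ii), the same loss can diverge under (1.1) even when $\Sigma_u=I_p$.

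## 5 Conclusion

The robustness of self-normalization to heavy tails does not survive the estimation of residuals. For the independent errors of Section 3, the plug-in threshold is valid when $p=o(p_*)$ and fails when $p/p_*\to\infty$, where $p_*=(n^3\log n)^{(\nu-1)/4}$. Bounding its normalizer below by the product of the residual standard deviations removes the failure. The corrected threshold keeps the condition $n=o(p^2\log p)$ of Liao (2016), needs only slightly more than four moments of the errors, and allows $\log p=o(n/\log^2n)$. We have not treated $\nu\le4$, and our rate of convergence concerns the Frobenius norm rather than the spectral norm.
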